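# Matching sample complexity bounds for well-separated Latent $k$-polytopes with Dirichlet priors

Claude

*Autonomous unpublished manuscript*

## Abstract

The learner of Bhattacharyya & Kannan (2020) for a Latent $k$-polytope waits for latent points within about $\varepsilon^2$ of every vertex. We determine how much of this wait is needed in LDA, when the prior is a known symmetric Dirichlet distribution of total concentration $A$. Each topic is more than $2\varepsilon$ from the convex hull of the others and must be found to $L_1$ error $\varepsilon$. Documents may be arbitrarily long.

Allow constants to depend on $A$, $k$ and the vocabulary size $d$. Then the best exponent of $1/\varepsilon$ in the number of documents, valid for all $k$ and $d$, is exactly
$$E(A)=A+\tfrac12\min\{1,(A-1)_+\}.$$
The earlier analysis gives $2A$. For $A>1$, a noiseless sample can therefore contain polynomially many points within $\varepsilon$ of every vertex and still not determine the vertices.

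We also show, for small constant $\varepsilon$, $d=\lceil C\ln k\rceil$ and $A\le k$, that polynomially many documents suffice if and only if $A=O(\ln k)$. In this setting the uniform prior needs $k^{\Theta(\ln k)}$ documents.

## 1. Introduction

Bhattacharyya & Kannan (2020) gave a general sample complexity bound for learning the vertices of a Latent $k$-polytope (**LKP**). We call it the BK theorem. For negligible perturbations it reads as follows. Suppose the polytope has diameter $\nu$ and each vertex is more than $2\varepsilon\nu$ from the convex hull of the others. Suppose also that each vertex gets weight above $1-\varepsilon^2/12$ with probability at least $2\gamma$ (the Vertex Proximate Assumption). Then $O(\ln k/\gamma)$ samples locate the vertices to within $\varepsilon\nu$.

For a Dirichlet prior of total concentration $A$ and large $k$, the factor $1/\gamma$ grows essentially like $\varepsilon^{-2A}$. The lower bound of that paper uses single-topic documents and constant $\varepsilon$, so it does not say whether this cost is real.

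A learner who knows the prior might hope to avoid the cost, because every document carries information about every vertex. Failing that, the natural guess is $\varepsilon^{-A}$, the number of samples needed to see a point within $\varepsilon$ of each vertex. For $A>1$ both guesses are wrong.

**Contributions.** All results concern well-separated topics, a known symmetric Dirichlet prior, and documents of unrestricted length.

**The exact exponent of the accuracy:** For fixed $A,k,d$, we show that $O(\varepsilon^{-E(A)}\ln^2(1/\varepsilon))$ documents suffice, where
$$E(A)=\begin{cases}A,& A\le 1,\\ (3A-1)/2,& 1\le A\le 2,\\ A+1/2,& A\ge 2.\end{cases}$$
No smaller exponent works for all $k$, even with five words in the vocabulary (Theorem 4.1).

**Nearly pure documents do not suffice:** For $A>1$ and large $k$, finding the vertices can take polynomially more samples than seeing points near them. The radius $\varepsilon^2/12$ in the BK theorem cannot be replaced by $\varepsilon^\vartheta$ for any $\vartheta<5/4$, even with no perturbation (Corollary 4.2).

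**A threshold for polynomial sample complexity:** Let $\varepsilon$ be a small constant, $d\ge C\ln k$, and $A$ between a large constant and $k$. Then the sample complexity is $k(1+A/\ln k)^{\Theta(\ln k)}$, up to a factor $d$ (Theorem 7.1).

The lower bounds hold for a learner who sees the latent points exactly. They therefore apply to every LKP model in which the law of an observation is a fixed function of its latent point.

## 2. Related work

Polynomial bounds for topic models are known under anchor word or rank assumptions (Arora et al., 2012; Anandkumar et al., 2012; Bing et al., 2020). Yurochkin et al. (2019) obtain the rate $n^{-1/2}$ for noiseless Dirichlet samples from a fixed simplex. Separation from the convex hull, also used by Bhattacharyya et al. (2023), allows many more vertices than dimensions. Our hard instances use this freedom.

Without rank assumptions, convergence rates and lower bounds were given by Nguyen (2015) and Wang (2019). Do et al. (2025) relate LDA to mixtures of product distributions. The closest recent work is Nguyen & Ho (2026), who obtain minimax rates for a fixed number of topics under *pairwise* separation. Their exponents grow with the number of topics or the size of a cluster. Under convex hull separation we find an exponent governed by the concentration alone.

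Several of our tools are borrowed.

- Identity (1) below is the Markov–Krein identity (Cifarelli & Regazzini, 1990). Do et al. and Nguyen & Ho use it to convert moments of documents into moments of topics, as we do in Section 7.2.
- The Gaussian averaging in Lemma 5.1 follows Esseen's (1966) method for concentration functions.
- Lemma 6.1 is a uniform version of the classical estimate for a location family with a cusp (Ibragimov & Has'minskii, 1981).
- Hiding matched moments under noise is standard. See Anderson et al. (2014) for independent component analysis, Regev & Vijayaraghavan (2017) for separated Gaussians in logarithmic dimension, and Xiao et al. (2026) for equally spaced directions in the plane. In our setting no noise is added, so the other vertices have to supply it.

## 3. Preliminaries

### 3.1. The model

Let $k\ge2$, and let $M$ be a $d\times k$ matrix whose columns $M_1,\dots,M_k$ are probability vectors. Draw $W$ from the Dirichlet distribution with all $k$ parameters equal to $\alpha$, and put $A=k\alpha$. The latent point is $P=MW$. A document consists of $m$ independent words drawn from $P$. Distances are in $L_1$, and $D(M,M')$ is the Hausdorff distance between the two sets of columns.

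**Definition 3.1 (Well-separated topics).** $\mathcal M_\varepsilon$ is the set of such matrices in which every column is at distance more than $2\varepsilon$ from the convex hull of the others.

Equivalently, each column $M_\ell$ has a *separator*: a vector $v\in[-1,1]^d$ with $v\cdot(M_\ell-M_{\ell'})>2\varepsilon$ for all $\ell'\ne\ell$. Since $\nu\le2$, members of $\mathcal M_\varepsilon$ satisfy the separation hypothesis of the BK theorem with parameter $\varepsilon/2$.

### 3.2. Sample complexity

**Definition 3.2.** $n^*=n^*(d,k,A,\varepsilon)$ is the least $n$ with the following property. For some $m$, there is a learner that, for every $M\in\mathcal M_\varepsilon$, turns $n$ independent documents into $\widehat M$ satisfying $D(\widehat M,M)\le\varepsilon$ with probability at least $0.99$. The learner knows $d,k,A,\varepsilon$, may be randomized, and has unrestricted running time.

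### 3.3. Standard facts

We write $\mathrm{Gam}(a)$ for the Gamma law of shape $a$ and scale 1. If $G_1,\dots,G_k$ are independent $\mathrm{Gam}(\alpha)$, then $G/\sum_\ell G_\ell$ has the law of $W$ and is independent of $\sum_\ell G_\ell$. For complex $z_\ell$ with positive real parts,
$$\mathbb E\Big(\sum_\ell W_\ell z_\ell\Big)^{-A}=\prod_\ell z_\ell^{-\alpha}.\tag{1}$$
For $\alpha\le1$ and $0<x<1$, the Beta density and the log-convexity of $\Gamma$ give
$$\Pr(W_\ell>1-x)\ge\frac1k\,\frac{\Gamma(A+1)}{\Gamma(\alpha+1)\Gamma(A-\alpha+1)}\,x^{A-\alpha}\ge\frac{x^A}{k}.\tag{2}$$

The squared Hellinger distance is $H^2(p,p')=\int(\sqrt p-\sqrt{p'})^2\le\|p-p'\|_1$. It does not increase under randomized maps. If we condition on variables that have the same law in both models, then $H^2$ is at most the average of its conditional values. We also use
$$H^2\le\int(p+p')\min\{1,\ln^2(p/p')\},\tag{3}$$
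$$|\mathbb E_{p'}\phi-\mathbb E_p\phi|\le2H\big(\|\phi\|_\infty\mathbb E_p|\phi|\big)^{1/2}+H^2\|\phi\|_\infty.\tag{4}$$
Inequality (4) follows from $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$.

Finally, suppose $M^+,M^-\in\mathcal M_\varepsilon$ and $D(M^+,M^-)>2\varepsilon$. A document is a randomized function of $X^\pm=\sum_\ell G_\ell M^\pm_\ell$, so Le Cam's two-point bound gives
$$n^*\ge\frac1{2H^2(X^+,X^-)}.\tag{5}$$

## 4. Sample complexity as a function of the accuracy

**Notation.** In Sections 4–6, the positive constants $c,C$ may depend on $A,k,d$ and a slack parameter $\eta$, but not on $\varepsilon$. We take $\varepsilon$ sufficiently small.

### 4.1. An intuitive description of the hard instance

The polytope has three kinds of vertices.

1. At the top is a *crown* of width $\varepsilon$. The two models differ by sliding alternate crown vertices left or right by $\varepsilon$.

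2. The *base* lies at depth 1 and carries concentration about $A-y$. It blurs the identity of the crown vertices unless nearly all base weights are below $\varepsilon$. That event has probability about $\varepsilon^{A-y}$.

3. Two *wings* lie at depth only $\varepsilon$, but far to the left and right. They carry concentration $y\in(1,3/2)$. A point with almost no wing weight resembles the much more common points in which the two wings cancel. The horizontal noise therefore has a positive density with a cusp $|t|^{y-1}$, and a shift by $\varepsilon$ yields information only $\varepsilon^{2y-1}$.

These effects give information $\varepsilon^{A+y-1}$ per sample. Points very near the facets contribute a further $\varepsilon^{2A-y}$. The best choice is $y=\min\{3/2,(A+1)/2\}$, which gives $E(A)$ for $A>1$. The upper bound shows that no other geometry is worse.

### 4.2. The main theorem

**Theorem 4.1.** *Let $A>0$.*

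*(i) For all $k$ and $d$, $\;n^*\le C\varepsilon^{-E(A)}\ln^2(1/\varepsilon)$. Documents of length $\lceil\varepsilon^{-4A-7}\rceil$ suffice.*

*(ii) For every $\eta>0$ there is $k_0(A,\eta)$ such that $n^*\ge c\,\varepsilon^{-E(A)+\eta}$ whenever $k\ge k_0$ and $d\ge5$. This holds even if the learner sees the latent points.*

**Corollary 4.2.** *(a) For every $A>1$ there are $k$ and $b>0$ with the following property, where $d=5$. Among $\lfloor\varepsilon^{-A-b}\rfloor$ latent points, with probability tending to 1, every vertex has at least $c\varepsilon^{-b}$ points within distance $\varepsilon$. Yet no learner given these points succeeds on all of $\mathcal M_\varepsilon$.*

*(b) The BK theorem becomes false if $\varepsilon^2/12$ is replaced by $\varepsilon^\vartheta$ with $0<\vartheta<5/4$, even with no perturbation and a known Dirichlet prior.*

**Proof:** For (a), take $b<E(A)-A$ and $k$ large. Apply (2) with $x=\varepsilon/2$, a Chernoff bound, and Theorem 4.1(ii). For (b), take $A=2$. By (2), the modified theorem would need only $C\varepsilon^{-2\vartheta}$ samples, whereas $E(2)=5/2$. ∎

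## 5. Upper bound

Let $m=\lceil\varepsilon^{-4A-7}\rceil$. Fix $M,M'\in\mathcal M_\varepsilon$ with $D(M,M')\ge\varepsilon/2$, and let $H$ be the Hellinger distance between their document laws. We bound $H$ from below.

By symmetry, assume $M_1$ is at distance at least $\varepsilon/2$ from every column of $M'$. Let $v$ be a separator of $M_1$. Choose $u\in[-1,1]^d$ with $|u\cdot(M'_\ell-M_1)|\ge c\varepsilon$ for all $\ell$. A uniformly random $u$ has this property with positive probability. Put
$$b(x)=v\cdot(M_1-x),\qquad g(x)=u\cdot(x-M_1),\qquad Z_\lambda=b+i\lambda g.$$
Both $|b|$ and $|g|$ are at most 2 on the simplex. The numbers $z_\ell=Z_\lambda(M_\ell)$ and $z'_\ell=Z_\lambda(M'_\ell)$ satisfy
$$z_1=0,\qquad \operatorname{Re}z_\ell\ge2\varepsilon\ \ (\ell\ge2),\qquad|z'_\ell|\ge c\lambda\varepsilon\ \ (\text{all }\ell).\tag{6}$$

With $N$ standard normal, define
$$F_h(\lambda)=\prod_\ell|h+Z_\lambda(M_\ell)|^{-\alpha},\qquad\bar F_h(\lambda)=\mathbb E F_h(\lambda N).$$
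The function $F_h$ is even and nonincreasing in $|\lambda|$, so $F_h\le2\bar F_h$. Also define
$$R(\zeta)=\prod_\ell\frac{\zeta+z'_\ell}{\zeta+z_\ell},\qquad\delta(h,\lambda)=\min\Big\{1,\ \min_{|\omega|=1}\ \max_{h\le\zeta\le2h}|R(\zeta)-\omega|\Big\}.$$

**Lemma 5.1.** *Let $\varepsilon^2\le h\le4$ and $0\le\lambda\le1$. Suppose $b(M'_\ell)\ge-h/2$ for all $\ell$, and $\delta=\delta(h,\lambda)\ge c\varepsilon$. Then*
$$H^2\ge c\,\delta^2h^AF_h(\lambda)^2/\bar F_h(\lambda).$$

**Proof:** For $\zeta\in[h,2h]$ let
$$\phi(x)=\big(\max\{\zeta+b(x),h/2\}+i\lambda g(x)\big)^{-A}.$$
Then $\|\phi\|_\infty\le Ch^{-A}$, and $\phi=(\zeta+Z_\lambda)^{-A}$ on both polytopes.

By (1), $|\mathbb E_M\phi(P)|=F_\zeta(\lambda)\ge cF_h(\lambda)$. Also $\mathbb E_{M'}\phi(P)/\mathbb E_M\phi(P)=e^{-\alpha\Theta(\zeta)}$, where $\Theta$ is a continuous logarithm of $R$. Suppose this ratio stayed within $c\delta$ of 1 on $[h,2h]$, for a small enough $c$. Then $\alpha\Theta$ would stay within $2c\delta$ of one multiple of $2\pi i$. So $R$ would stay within $\delta/2$ of a unimodular constant, which is impossible. Hence some $\zeta$ satisfies
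$$|\mathbb E_{M'}\phi(P)-\mathbb E_M\phi(P)|\ge c\,\delta F_h(\lambda).\tag{7}$$

For real $w$ and $S\sim\mathrm{Gam}(A)$,
$$\mathbb E(1+iwN)^{-A}=\mathbb Ee^{-w^2S^2/2}\ge c\Pr\Big(S\le\frac1{1+|w|}\Big)\ge c\,|1+iw|^{-A}.$$
Take $w=\lambda g/(\zeta+b)$. On the polytope of $M$ this gives $|\phi|\le C\,\mathbb E_N(\zeta+Z_{\lambda N})^{-A}$. By (1),
$$\mathbb E_M|\phi(P)|\le C\bar F_h(\lambda).\tag{8}$$

Now evaluate $\phi$ at the word frequencies of the document instead of at $P$. This changes the expectations in (7) and (8) by at most $Ch^{-A-1}m^{-1/2}\le C\varepsilon^{3/2}$. Since $F_h(\lambda)\ge c$ and $\delta\ge c\varepsilon$, both inequalities survive. Substitute them into (4) and use $\delta F_h\le2\bar F_h$. ∎

**Lemma 5.2.** *For $\varepsilon\le\lambda\le1$ and $\lambda\varepsilon\le h\le\varepsilon$,*
$$H^2\ge c\,(\lambda\varepsilon/h)^2\,h^AF_h(\lambda)^2/\bar F_h(\lambda).$$

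**Proof:** For any $h>0$ and $\lambda$, write $Q(\zeta)=\prod(\zeta+z_\ell)$, $\widetilde Q(\zeta)=\prod(\zeta+z'_\ell)$ and $\Pi=\prod(h+|z_\ell|)$. If $\delta=\delta(h,\lambda)<1$, then for some unimodular $\omega$,
$$|\widetilde Q-\omega Q|\le C\delta\,\Pi\tag{9}$$
on $[h,2h]$. All norms on polynomials of degree at most $k$ are equivalent. After rescaling $\zeta$ by $h$, we see that (9) holds on the whole disc $|\zeta|\le2h$.

*Case 1: $b(M'_\ell)\ge-h/2$ for all $\ell$.* By Lemma 5.1 it suffices to show $\delta\ge c\lambda\varepsilon/h$. We may assume $\delta$ is below a small constant.

On the circle $|\zeta|=h$, (6) gives $|Q|\ge3^{-k}\Pi$. By (9) and Rouché's theorem, exactly one $z'_\ell$ has modulus less than $h$. Next, (9) at $\zeta=0$ gives $\prod|z'_\ell|\le C\delta\Pi$. At $\zeta=h$ it gives $\prod(h+|z'_\ell|)\ge c\Pi$. Using (6) for the one small root,
$$C\delta\ge\prod_\ell\frac{|z'_\ell|}{h+|z'_\ell|}\ge2^{-k}\,\frac{c\lambda\varepsilon}h.$$

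*Case 2: $h_0=-2\min_\ell b(M'_\ell)>h$.* Use the parameters $(h_0,0)$, noting that $h_0\le4$. Then $\widetilde Q(h_0/2)=0$ and $Q(h_0/2)\ge2^{-k}\Pi$, so (9) forces $\delta(h_0,0)\ge c$. Lemma 5.1 gives
$$H^2\ge c\prod_\ell\Big(\frac{h_0}{h_0+b(M_\ell)}\Big)^\alpha\ge c\,h^AF_h(0).$$
This implies the claim, because $F_h(\lambda)^2/\bar F_h(\lambda)\le2F_h(0)$. ∎

**Proof of Theorem 4.1(i):**

**Step 1: Choosing the scales.** Let $F(\lambda)=\prod_{\ell\ge2}|Z_\lambda(M_\ell)|^{-\alpha}$. For $h\le\varepsilon$, the function $F_h$ is within constant factors of $h^{-\alpha}F$. Also $F(1)\ge c$ and $F(0)\le CF(\varepsilon)$.

Let $\Phi$ be the maximum of $\lambda F(\lambda)$ on $[\varepsilon,1]$, attained at $\lambda_*$. Put $L=\ln(1/\varepsilon)$. Since $F$ is nonincreasing, for $\varepsilon\le\lambda\le1$ we have
$$\mathbb EF(\lambda N)\le\frac C\lambda\int_0^\lambda F\le\frac{C\Phi L}\lambda.$$
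As $h^{-\alpha}\ge1$, Lemma 5.2 becomes
$$H^2\ge c\,(\lambda\varepsilon/h)^2h^A\,\frac{\lambda F(\lambda)^2}{\Phi L}.$$
The choices $(\lambda,h)=(1,\varepsilon)$, $(\lambda_*,\lambda_*\varepsilon)$ and $(\lambda_*,\varepsilon)$ give
$$H^2\ge\frac{c\,\varepsilon^A}L\max\Big\{\frac1\Phi,\ \lambda_*^{A-1}\Phi,\ \lambda_*\Phi\Big\}.$$
Take the geometric mean of the first term and the larger of the other two. Since $\varepsilon\le\lambda_*\le1$,
$$H^2\ge c\,\varepsilon^A\lambda_*^{\min\{A-1,1\}/2}/L\ge c\,\varepsilon^{E(A)}/L.\tag{10}$$

**Step 2: The learner.** Let $n=\lceil C\varepsilon^{-E(A)}L^2\rceil$. Choose a net $\mathcal N\subset\mathcal M_\varepsilon$ that approximates every member, column by column, to within $1/(400nm)$. We can take $\ln|\mathcal N|=O(L)$. The learner maximizes the likelihood over $\mathcal N$.

Replacing the true matrix by its net point $M$ changes the law of the corpus by at most $1/400$ in total variation. Under $M$, a given $M'$ has likelihood at least that of $M$ with probability at most $e^{-nH^2/2}$. By (10) and a union bound, the output is within $\varepsilon/2$ of $M$ except with probability $1/400$. ∎

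## 6. Lower bound

### 6.1. The construction

We prove the bound with exponent $(1-\eta)(E(A)-3\eta)$ for every small $\eta>0$, which is equivalent. Fix an integer $q\ge\max\{2,(A+1)/\eta\}$. Take $k$ so large that $(2q+6)\alpha<\eta$.

If $A\le1$, put $J=0$. If $A>1$, put $y_*=(1+\min\{A,2\})/2$, so that $E(A)=A+y_*-1$. Choose an integer $J$ with
$$y=2J\alpha\in[y_*-2\eta,\ y_*-\eta]\subset(1,3/2),$$
and put $\kappa=2y-1$. Let $K=k-2q-2J$. These choices give $K\ge3$. When $A>1$, they also give $2J\ge5$ and
$$(K+2J-6)\alpha>\kappa.\tag{11}$$

Write points of $\mathbb R^4$ as $(t,b,z)$, with horizontal coordinate $t$, depth $b$ and planar part $z\in\mathbb R^2=\mathbb C$. Let $\rho$ be small and $\omega=e^{i\pi/q}$. For $\theta=\pm1$, the polytope $M^\theta$ has the following vertices.

- **Crown:** $(\theta(-1)^\ell\rho,\ 0,\ \rho\omega^\ell)$ for $\ell\in\mathbb Z_{2q}$.
- **Wings:** $(t_j,\ \rho(t_j^2+1),\ \rho(t_j^3,t_j^4))$. The $t_j$ are fixed and distinct, with $J$ of them in $[2,3]$ and $J$ in $[-3,-2]$.
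- **Base:** $(0,\ 1,\ (w_j,w_j^2))$, for $K$ fixed distinct numbers $w_j\in[0,1]$.

The linear functionals
$$\langle\omega^\ell,z\rangle-100b,\qquad2\rho t_jt-b,\qquad b+2w_jz_1-z_2$$
have bounded coefficients. They are maximized at the corresponding crown, wing and base vertex respectively, with a gap of at least $c\rho$. Also, each crown vertex of $M^+$ is at distance at least $c\rho$ from every vertex of $M^-$.

Map $[-3,3]^4$ into the simplex on five words by a fixed injective affine map, and take $\rho=C\varepsilon$ with $C$ large. Then $M^\pm\in\mathcal M_\varepsilon$ and $D(M^+,M^-)>2\varepsilon$.

### 6.2. Two Hellinger estimates

**Lemma 6.1 (Cancelling wings).** *Let $1<y<3/2$, $\kappa=2y-1$ and $L\ge1$. Let $N=(N_1,N_2)$ have density $(N_1N_2)^{y/2-1}\psi(N)$ on the positive quadrant, where $\ln\psi$ is $L$-Lipschitz. Let $a_1,a_2\in[2,3]$ and $|h_1|,|h_2|\le h\le1/2$, and put*
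$$T=a_1N_1-a_2N_2,\qquad T'=a_1(1+h_1)N_1-a_2(1+h_2)N_2+h_0.$$
*Then $H^2(T,T')\le C\,\mathbb E\big(L|h_0|+h(1+L|N|)\big)^\kappa$, where $C$ depends only on $y$.*

**Proof:** Multiplying each $N_i$ by $1+h_i$ changes the log-density at $x$ by at most $Ch(1+L|x|)$. By (3) and $\min\{1,x^2\}\le x^\kappa$, this accounts for the second term. It remains to compare $T$ with $T+h_0$. After replacing $N_i$ by $La_iN_i$, we may assume $L=a_1=a_2=1$.

For $t>0$, the density of $T$ is
$$f(t)=\int_0^\infty x^{y/2-1}(x+t)^{y/2-1}\psi(x+t,x)\,dx.$$
Hence, almost everywhere,
$$|f'(t)|\le f(t)+\int_0^\infty x^{y/2-1}(x+t)^{y/2-2}\psi(x+t,x)\,dx.$$
The part of the integral with $x+t\ge1$ is at most $f(t)$. The rest is nonempty only for $t<1$. In that case it is at most $C\psi(0)t^{y-2}$, while $f(t)\ge c\psi(0)$.

Negative $t$ is symmetric. Also $f$ is continuous at 0, by dominated convergence and $y>1$. Thus $\ln f$ is locally absolutely continuous, with
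$$|(\ln f)'(t)|\le C+C|t|^{y-2}\mathbf 1_{|t|\le1}.$$
So $\ln f$ has bounded oscillation on $[-2,2]$. Since $f$ integrates to 1, it follows that $f\le C$ there. For a shift $0<s\le1$, inequality (3) gives
$$H^2(T,T+s)\le Cs^2+C\int_{\mathbb R}\Big(\int_t^{t+s}|u|^{y-2}du\Big)^2dt\le Cs^{2y-1}.$$
The double integral is finite because $1<y<3/2$, and scaling gives its dependence on $s$. Shifts larger than 1 are covered by $H^2\le2$. ∎

Let $X^\theta=\sum_\ell G_\ell(1,M^\theta_\ell)\in\mathbb R^5$, using the coordinates of Section 6.1. This vector determines the one in (5). Write $X^\theta=(T^\theta,Y)$, where $T^\theta$ is the horizontal coordinate. The vector $Y\in\mathbb R^4$ lists the total mass, the depth and the planar part. It does not depend on $\theta$.

**Lemma 6.2.** $H^2(X^+,X^-)\le C\rho^{(1-\eta)(E(A)-3\eta)}$.

**Proof:** Put $\tau=\rho^\eta$, so that $\tau^q\le\rho^{A+1}$. Take independent $U_\ell\sim\mathrm{Gam}(q)$, and set
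$$\xi_\ell=G_\ell+U_\ell,\qquad B_\ell=G_\ell/\xi_\ell.$$
Then $G_\ell=B_\ell\xi_\ell$, all the $B_\ell$ and $\xi_\ell$ are independent, and $\Pr(B_\ell\le x)\le Cx^\alpha$. The density $f_0$ of $\xi_\ell\sim\mathrm{Gam}(q+\alpha)$ has $q$ integrable derivatives and finite Fisher information. Define:

- $\beta$, the largest $B_\ell$ in the crown;
- $\sigma$, the third largest $B_\ell$ in the base, and $s=\tau\sigma/\rho$;
- $s'$, the fifth largest $B_\ell$ in the wings;
- $\Xi=1+\sum_\ell|\xi_\ell|$.

We split the latent space into three cases and condition on different variables in each.

**Case 1: $s>\beta$.** Shift the indices of the crown variables cyclically by an independent uniform $I\in\mathbb Z_{2q}$. This preserves both their law and the case. Condition on everything except $I$ and the variables $\xi_\ell$ of the three base vertices with largest $B_\ell$.

The crown now contributes $\theta(-1)^I\rho t_0$ horizontally and $\rho\omega^Iz_0$ to the planar part. Here $t_0,z_0$ are fixed, and $|z_0|\le\beta\sum_{\rm crown}\xi_\ell$. Given the sign $\theta(-1)^I$, the coordinate $T^\theta$ is fixed, and the two models differ only in the parity of $I$. It therefore suffices to compare the laws of $Y$ for even and odd $I$.

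By invertibility of a $3\times3$ Vandermonde matrix, a purely planar displacement $z$ equals a displacement of the three free variables. That displacement is linear in $z$ and has length at most $C|z|/\sigma$.

The even and odd values of $\omega^Iz_0$ form two regular $q$-gons, whose moments of degree less than $q$ agree. Taylor's theorem in $L_1$, applied to $f_0^{\otimes3}$, bounds the $L_1$ distance by $C(\rho|z_0|/\sigma)^q$. Since $\rho\beta/\sigma<\tau$, this case contributes at most $C\tau^q$ to $H^2$.

If $A\le1$, we are done. The remaining event has probability at most
$$\Pr(s\le1)\le C(\rho/\tau)^{(K-2)\alpha}\le C\rho^{(1-\eta)(A-\eta)}.$$
From now on assume $A>1$.

**Case 2: $s\le\beta$ and $s'>s$.** Condition on everything except the variables $\xi_\ell$ of the five wing vertices with largest $B_\ell$. Then $X^+-X^-$ is a fixed horizontal vector, with coordinate $h$ satisfying $|h|\le2\rho\sum_{\rm crown}\xi_\ell$.

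The Vandermonde system $\sum_jx_j(1,t_j,\dots,t_j^4)=(0,h,0,0,0)$ has a solution with $|x|\le C|h|$. So the two models differ by a translation of the five free variables, of length at most $C|h|/s'$. Since the Fisher information is finite, the conditional $H^2$ is at most
$$C\min\{1,(h/s')^2\}\le C(\rho\,\Xi/s')^\kappa.$$

**Case 3: $s\le\beta$ and $s'\le s$.** Let $\xi\in\mathbb R^4$ collect the variables $\xi_\ell$ of the crown vertex attaining $\beta$ and of the three base vertices with largest $B_\ell$. Let $N_1,N_2$ be the sums of $G_\ell$ over the right and left wing. Condition on:

- all crown and base $B_\ell$;
- all other crown and base $\xi_\ell$;
- the proportions $G_\ell/N_i$ within each wing;
- the event $s'\le s$.

Then $\xi$ and $N$ are independent. The density of $N$ is proportional to
$$(N_1N_2)^{y/2-1}e^{-N_1-N_2}\psi_0(N),\qquad\psi_0=\Pr(s'\le s\mid\text{the wing weights }G_\ell).$$

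*The weight $\psi_0$ is log-Lipschitz.* Put
$$\pi_\ell=\Pr(B_\ell\le s\mid G_\ell)=\Pr\big(U_\ell\ge G_\ell(1/s-1)\mid G_\ell\big).$$
The hazard rate of $\mathrm{Gam}(q)$ is at most 1, so $\ln\pi_\ell$ is $(1/s)$-Lipschitz in $G_\ell$. The event $s'\le s$ is increasing in each event $B_\ell\le s$. So $\psi_0$ is an affine function of each $\pi_\ell$ with nonnegative coefficients. Hence $\ln\psi_0$ is $(C/s)$-Lipschitz.

*Making the density of $\xi$ log-Lipschitz.* For each of its four coordinates, replace $f_0(x)$ on $(-\infty,\tau)$ by $f_0(\tau)e^{(x-\tau)/\tau}$ and renormalize. This changes both laws by at most $C\tau^q$ in total variation. The new log-density is $(C/\tau)$-Lipschitz on all of $\mathbb R$, and its moments remain bounded.

*Conditioning on $Y$.* In the coordinates of $Y$, the four chosen vertices are $(1,0,\rho\omega^\ell)$ and three vectors $(1,1,w_j,w_j^2)$. They form a basis with bounded condition number. Every wing vector differs from the first of them by $O(\rho)$.

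Knowing $Y$ is therefore equivalent to knowing $\zeta=\xi+\Lambda N$, for a fixed $4\times2$ matrix $\Lambda$. Its crown row is $O(1/\beta)$ and its base rows are $O(\rho/\sigma)$, so $\|\Lambda\|\le C/s$. Given $\zeta$, the density of $N$ thus satisfies the hypothesis of Lemma 6.1 with $L=C/(\tau s)$.

Substituting $\xi=\zeta-\Lambda N$ into the horizontal coordinate gives
$$T^\theta=a_1(1+\theta h_1)N_1-a_2(1+\theta h_2)N_2+\theta h_0.$$
The coefficients are fixed by the conditioning, with $a_i\in[2,3]$ and $|h_1|,|h_2|\le C\rho$. Moreover $|h_0|\le C\rho\,\Xi$, because $\beta|\zeta_{\rm crown}|\le|\xi_{\rm crown}|+C|N|$ and $|N|\le\Xi$.

Apply Lemma 6.1 to each $T^\theta$. The conditional $H^2$ is at most $C\tau^q$ plus the conditional mean of $C(\rho\,\Xi/\tau s)^\kappa$.

**Summing the cases.** In Cases 2 and 3, the quantity $\mu=\max\{s,s'\}$ is at most 1. The variable $\Xi$ has bounded moments given the $B_\ell$. Hence
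$$H^2(X^+,X^-)\le C\tau^q+C(\rho/\tau)^\kappa\,\mathbb E\big[\mu^{-\kappa}\mathbf 1_{\mu\le1}\big].$$
For $\mu\le x$ to hold, $K-2$ base variables must be at most $\rho x/\tau$, and $2J-4$ wing variables must be at most $x$. So
$$\Pr(\mu\le x)\le C(\rho/\tau)^{(K-2)\alpha}x^{(K+2J-6)\alpha}.$$
By (11), the expectation above is at most $C(\rho/\tau)^{(K-2)\alpha}$. Finally,
$$(K-2)\alpha+\kappa=A+y-1-(2q+2)\alpha\ge E(A)-3\eta.\qquad∎$$

**Proof of Theorem 4.1(ii):** Combine Lemma 6.2 with (5). For $d>5$, add unused words. ∎

**Remark 6.1.** The LDA theorem of Bhattacharyya & Kannan asks for separators with entries in $\{0,1\}$. Our lower bounds extend to that class. Split each word into $O(\ln(1/\varepsilon))$ words of relative weights $\frac12,\frac14,\dots$, repeating the last weight. This preserves distances. For any separator $v$, a set of the new words approximates $(1+v)/2$ to within $\varepsilon$. It remains to enlarge $\rho$ by a constant factor.

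## 7. Sample complexity as a function of the number of topics

In this section $c,C$ are absolute constants, and $C_\varepsilon$ depends only on $\varepsilon$. Put
$$\Psi=(1+A/\ln k)^{\ln k}.$$

**Theorem 7.1.** *There are absolute constants $\varepsilon_0,A_0>0$ such that, whenever $\varepsilon\le\varepsilon_0$, $A_0\le A\le k$ and $d\ge C\ln k$,*
$$c\,k\,\Psi^{c}\le n^*\le d\,k\,\Psi^{C_\varepsilon}.$$
*The lower bound holds even if the learner sees the latent points.*

Fix $\varepsilon\le\varepsilon_0$ and $d=\lceil C\ln k\rceil$, and let $A\le k$. The theorem has three consequences (Section 7.2 also covers $A<A_0$).

- $dk\cdot\mathrm{polylog}(k)$ documents suffice exactly when $A=O(\ln\ln k)$.
- Polynomially many documents suffice exactly when $A=O(\ln k)$.
- For constant $\alpha\le1$, the sample complexity is $k^{\Theta(\ln k)}$.

### 7.1. Lower bound

Recall that the points of a Poisson process with intensity $a\,e^{-g}dg/g$ on $(0,\infty)$ sum to a $\mathrm{Gam}(a)$ variable.

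**Lemma 7.2.** *Let $(g_j)$ be a Poisson process with intensity $b\,e^{-g}dg/g$, where $b\ge12$. Attach independent uniform signs to its points. Given the points, $\sum_j\pm g_j$ almost surely has an absolutely continuous density $f$, and $\mathbb E\|f'\|_1\le C/\sqrt b$.*

**Proof:** The conditional characteristic function is $\varphi(u)=\prod_j\cos(g_ju)$. Put $w(u)=(1+u^2)^{-b/4}$. Campbell's formula gives
$$\mathbb E\varphi(u)\varphi(v)=w(u+v)w(u-v).$$
Setting $v=u$, before and after differentiating in both variables, we get
$$\mathbb E\varphi(u)^2=w(2u),\qquad\mathbb E\varphi'(u)^2=w''(2u)-w(2u)w''(0)\le C(b+b^2u^2)w(2u).$$
For $j=0,1,2$ we have $\int u^{2j}w(2u)\,du\le Cb^{-j-1/2}$. By Plancherel's theorem, $f$ and $f'$ exist and
$$\mathbb E\int(1+x^2/b)f'(x)^2dx\le Cb^{-3/2}.$$
Apply Cauchy–Schwarz, using $\int(1+x^2/b)^{-1}dx=\pi\sqrt b$. ∎

**Step 1: Two codes.** Let $r=\lfloor\min\{A/24,\frac15\log_2k\}\rfloor$ and $t=\lceil r/10\rceil$. Both are large when $A_0$ is large.

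There are binary linear codes $\mathcal C\subset\mathcal D\subset\{\pm1\}^r$, with $\mathcal C$ of index 2 in $\mathcal D$, such that $\mathcal D$ and $\mathcal C^\perp$ both have minimum distance at least $t$. To see this, take a random nested pair with $\dim\mathcal C=\lfloor r/2\rfloor$. At most $2^{0.47r}$ words have weight below $t$. Each nonzero one lies in $\mathcal D$ or $\mathcal C^\perp$ with probability $O(2^{-r/2})$. Put $\mathcal C^+=\mathcal C$ and $\mathcal C^-=\mathcal D\setminus\mathcal C$.

**Step 2: The topics.** There are $2r$ signal words $(p,\sigma)$, with $p\in[r]$ and $\sigma=\pm1$. On $O(\ln k)$ further words, choose sets $T_0,\dots,T_k$ whose uniform distributions $\Lambda_z$ satisfy $\Lambda_{z'}(T_z)\le3/4$ for $z'\ne z$. A binary code of relative distance $1/4$ provides such sets.

Put $\rho=200\varepsilon_0$ and $J=\lceil k/4r\rceil$. The topics of $M^\pm$ are as follows.

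- **Background:** $\frac12e_{(p,\sigma)}+\frac12\Lambda_z$, for all $(p,\sigma)$ and $1\le z\le J$.
- **Code:** $\frac12\sum_{p,\sigma}\frac{1+\rho\sigma x_p}{2r}e_{(p,\sigma)}+\frac12\Lambda_0$, for $x\in\mathcal C^\pm$.
- **Filler:** $\frac12e_{(1,+)}+\frac12\Lambda_z$, for enough distinct $z>J$ to make $k$ topics.

The indicator of its support separates each background or filler topic, with gap at least $1/8$. For a code topic $x$, use $\mathbf 1_{T_0}+\frac14\sum_pe_{(p,x_p)}$. This separates it from every other topic of either model, with gap at least $\rho/80$. Hence $M^\pm\in\mathcal M_\varepsilon$ and $D(M^+,M^-)>2\varepsilon$.

**Step 3: The distance between the models.** For each $(p,z)$, generate the two background weights from a Poisson process of intensity $2\alpha e^{-g}dg/g$, giving each point a uniform sign $\sigma$. For fixed $p$, the total intensity parameter is $b=2J\alpha\ge A/2r\ge12$.

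To generate the code weights, draw independent $\mathrm{Gam}(\alpha)$ variables $(G_{x'})_{x'\in\mathcal C}$ and a uniform $x\in\mathcal C^\pm$. Give weight $G_{x'}$ to the topic $xx'$, the coordinatewise product. Let $G=\sum_{x'}G_{x'}$.

Condition on everything except $x$ and the signs. The only remaining randomness in $X^\pm$ lies in the differences between the coordinates $(p,+)$ and $(p,-)$. Up to fixed affine maps, these differences are $Y_p+x_ps_p$, where $s_p$ is fixed and $|s_p|\le\rho G/r$. The $Y_p$ are independent, with densities $f_p$ as in Lemma 7.2.

Write $f_p(\cdot-x_ps_p)=f^0_p+x_pf^1_p$. Then $\|f^0_p\|_1=1$ and $\|f^1_p\|_1\le\min\{1,|s_p|\|f_p'\|_1\}$. Expand the product over $p$. Every monomial in $x$ of degree between 1 and $t-1$ averages to zero on both $\mathcal C^+$ and $\mathcal C^-$. In each term of higher degree, keep $t$ of the factors $\|f_p^1\|_1$ and bound the others by 1. Lemma 7.2 gives
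$$H^2(X^+,X^-)\le2^{r+1}\Big(\frac{C\rho}{r\sqrt b}\Big)^t\,\mathbb EG^t.$$

The shape of $G$ is $a\le A2^r/k\le A^{1/5}$, and $A\le2rb$. Therefore
$$\mathbb EG^t\le a(a+t)^t\le\frac{2rb\,2^r}k\,(Crb^{1/4})^t.$$
Since $r\le10t$ and $t\ge8$, for small enough $\varepsilon_0$ we obtain
$$H^2(X^+,X^-)\le\frac{(C\rho\,b^{-1/8})^t}k\le\frac{b^{-t/8}}k.$$
Finally, $t\ge c\min\{A,\ln k\}$ and $b\ge\max\{12,A/\ln k\}$, so $b^{t/8}\ge\Psi^c$. Apply (5). ∎

### 7.2. Upper bound

It suffices to find $M'\in\mathcal M_\varepsilon$ whose polytope is within Hausdorff distance $\Delta=\varepsilon^2/3$ of the true one. This is the argument of the Vertex Set Certificate Theorem of Bhattacharyya & Kannan, which we recall.

Let $v$ be a separator of $M_\ell$, and let $x'$ be the column of $M'$ maximizing $v$. Then $x'$ is within $\Delta$ of some point $Mw$ with $v\cdot Mw\ge v\cdot M_\ell-2\Delta$. So $1-w_\ell\le\Delta/\varepsilon$, and $\|x'-M_\ell\|_1\le\Delta+2\Delta/\varepsilon\le\varepsilon$. The other direction is symmetric.

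**The range $A\le\ln k$.** By (2), $Ck\ln k\,(24/\varepsilon^2)^A$ documents include a latent point within $\varepsilon^2/12$ of every vertex, with probability $0.999$. For long enough documents, the convex hull of the frequency vectors is then within $\varepsilon^2/6$ of the true polytope. Output any $M'\in\mathcal M_\varepsilon$ whose polytope is this close to that hull. The bound follows because $A\le2\ln\Psi$ in this range.

**The range $A\ge\ln k$.** Let $t=\lceil C\ln k/\varepsilon^2\rceil$, and define $\delta$ by $4k\delta\binom{2A+t}t=2^{-t}$.

For $v\in[\frac12,1]^d$, the product of the entries of $v$ over the first $j$ words of a document has mean $\mu_j(v)=\mathbb E(v\cdot P)^j$. By Hoeffding's inequality and a net, $Cd\,\delta^{-2}\ln(t/\delta)$ documents estimate $\mu_j(v)$ to within $\delta$, uniformly over $v$ and $j\le t$. Output any $M'\in\mathcal M_\varepsilon$ that fits these estimates to within $\delta$.

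Fix $v$, and let $p_j=\sum_\ell(v\cdot M_\ell)^j$. By (1),
$$S(z):=\sum_{j\ge0}\binom{A+j-1}j\mu_jz^j=\exp\Big(\alpha\sum_{j\ge1}\frac{p_jz^j}j\Big).$$
Define $\widetilde S$ and $\widetilde p_j$ in the same way for $M'$, and put $V=S-\widetilde S$. Then
$$\alpha\sum_j(p_j-\widetilde p_j)z^j=\frac{zV'-V\cdot z\widetilde S'/\widetilde S}S.$$
Up to degree $t$, the coefficients of $V$, $z\widetilde S'/\widetilde S$ and $1/S$ are bounded in absolute value by those of $2\delta(1-z)^{-A}$, $Az/(1-z)$ and $(1-z)^{-A}$ respectively. Hence
$$|p_t-\widetilde p_t|\le4k\delta\binom{2A+t}t=2^{-t}.$$

Both $p_t$ and $\widetilde p_t$ are at least $2^{-t}$, so they agree within a factor 2. The support functions of the two polytopes at $v$ then agree within a factor $(2k)^{1/t}\le1+\varepsilon^2/12$. Writing $v=\frac34\mathbf 1+\frac14v'$, they agree to within $\varepsilon^2/3$ at every $v'\in[-1,1]^d$. This is the required Hausdorff bound. In this range $\ln(t/\delta)\le C_\varepsilon\ln\Psi$, which completes the proof of Theorem 7.1. ∎

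## 8. Conclusion

For well-separated topics and long documents, knowing the Dirichlet prior lowers the exponent of $1/\varepsilon$ from the $2A$ of the BK theorem to $E(A)$. No further improvement holds for all $k$. Knowing the prior also does not remove the exponential dependence on $A$ while $A\le\ln k$.

The two theorems treat different limits. The constants in Theorem 4.1 depend on $k$, and the exponent in Theorem 7.1 is determined only up to a factor depending on $\varepsilon$. A bound that is sharp in both parameters at once remains open, as does the shortest document length at which $E(A)$ can be attained.
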